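\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wtX}{\widetilde{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
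\DeclareMathOperator{\Var}{Var}

\title{Asymptotically exact pathwise uncertainty for Stochastic Differential
Equations via a Gaussian filter of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian SDE filters simulate an additive-noise stochastic differential equation
(SDE) from a piecewise parabolic approximation of the Brownian motion, and report a
Gaussian distribution for the numerical error. Le Fay, S\"arkk\"a and Corenflos,
who introduced them, gave strong local and global orders $1.5$ and $1$ for bounded
drifts, and left the quality of the reported uncertainty open. We construct a
Gaussian filter that uses the same Brownian input and has strong orders $2$ and
$1.5$, and weak order $3$, for smooth one-sided Lipschitz drifts of polynomial
growth. The strong orders rise to $2.5$ and $2$ when the Hessian of the drift
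vanishes in the noise directions, as in the FitzHugh--Nagumo model. We then compare
the filter with the exact conditional law of the solution given that input. At step
size $\delta$, their means differ by $O(\delta^3)$. The laws themselves are within
$O(\delta^2\log^{7/2}(1/\delta))$ in the Wasserstein distance on discrete paths with
the maximum norm, and within $O(\delta^{5/2})$ when the Hessian vanishes as above.
Otherwise, no Gaussian posterior can improve on the first bound by more than the
logarithmic factor. Credible intervals therefore have asymptotically exact
conditional coverage, with no parameter to estimate. The noise may be degenerate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ solve the additive-noise It\^o equation
\begin{equation}\label{eq:sde}
\dd X_t=\mu(X_t,t)\,\dd t+\sigma(t)\,\dd B_t,\quad t\in[0,T],\qquad X_0=Z,
\end{equation}
where $\mu:\R^d\times[0,T]\to\R^d$, $\sigma:[0,T]\to\R^{d\times q}$, $B$ is a
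$q$-dimensional Brownian motion and $Z$ is independent of $B$. On the grid
$t_k=k\delta$, with $\delta=T/K\le1$, a numerical scheme draws a few functionals of
$B$ per step and turns them into an approximation of $(X_{t_0},\dots,X_{t_K})$. It
has strong global order $\gamma$ if its pathwise error is $O(\delta^\gamma)$ in
$\cL^2$. The local order refers to the error after one step, and the weak order to
the error on expectations of test functions.

The Euler--Maruyama scheme has strong order $1$ for~\eqref{eq:sde}. Drawing the time
integral of $B$ along with its increment allows order $1.5$
\citep{KP92,Rossler10,FRS24}, also for drifts of superlinear growth \citep{SZ19},
and higher orders are available for equations of Langevin type \citep{MT04}. These
schemes return a point estimate of the path. Probabilistic numerics \citep{HOK22}
asks in addition for a distribution that describes the error of the run at hand.

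For SDEs, this question was posed by \citet{Lysy16}. \citet{LSC24} answered it by
replacing $B$ with the piecewise parabola of \citet{FLO20} and applying a Gaussian
filter for ordinary differential equations (ODEs) on each piece. Their main result
(Theorems~3.1 and~3.2 there) gives strong local order $1.5$ and global order $1$
when $\mu$ is bounded with bounded first derivatives. This leaves three gaps. The
global order is that of Euler--Maruyama, although the parabola carries the
information used by schemes of order $1.5$. Polynomial drifts are excluded, among
them the FitzHugh--Nagumo model on which the method is tested. Finally, the theorem
does not compare the reported distribution with that of the actual error, and the
authors identify miscalibration as the main weakness of the method.

We close these gaps by taking as our target the conditional law of the solution
given the parabolas. This is the exact posterior for the information that the solver
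has drawn, so its mean is the best possible estimate and its spread is the correct
error bar.

The closest earlier results are the following. At order $1$, with increments as the
only input, schemes that match the conditional mean to leading order and the Gaussian
limits of their errors go back to \citet{Clark82} and \citet{Newton86}; see also
\citet{CG96} and \citet{MG04}. \citet{FLO20} computed the conditional mean and
variance of $\int B^2$ given the parabola, and proposed the corresponding correction
for additive noise. Our filter builds on both formulas. \citet{FHK26} proved a
functional stable limit theorem, at the scale $\delta^{3/2}$, for the error of a
local linearisation scheme. It holds for $C^3$ drifts under a Lyapunov condition, has
no rate, and has limit zero for the FitzHugh--Nagumo model. Bernstein--von Mises
theorems for probabilistic numerics in a different setting are given by
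\citet{GW26}. Thus order $1.5$ is not new for point estimates. What we have not found
in earlier work is a solver whose mean is provably within $O(\delta^3)$ of the
conditional mean, or whose output approximates the conditional law of the whole path
at a provable rate.

\paragraph{Outline and Contributions.}
\begin{enumerate}
\item \textbf{Convergence.} Our filter has strong local and global orders $2$ and
$1.5$, or $2.5$ and $2$ for a class containing the FitzHugh--Nagumo model. It has
weak order $3$, and its mean is within $O(\delta^3)$ of the conditional mean
(Theorem~\ref{th:conv}).
\item \textbf{Posterior.} Its output approximates the exact posterior on path space
with an error that is smaller than the strong error by a factor $\delta^{1/2}$, up
to logarithms. In the generic case this is the best that a Gaussian posterior can
do, again up to logarithms (Theorem~\ref{th:post}).
\item \textbf{Calibration.} Its covariance and credible intervals are asymptotically
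exact. The global orders above cannot be improved unless the parabolas determine
$X_T$ (Theorem~\ref{th:cal}).
\end{enumerate}
We require more derivatives than \citet{LSC24}, and we modify their algorithm. Some
modification is needed, since their filter has order exactly $1$ on a linear
equation (Section~\ref{sec:ou}).

Section~\ref{sec:back} gives the background, Section~\ref{sec:method} the filter and
the theorems, and Section~\ref{sec:ex} three examples. The proofs are in
Section~\ref{sec:supp}.

\section{Background}\label{sec:back}

\subsection{Gaussian ODE Filters}\label{sec:ode}

To solve $\dot y=F(y,u)$, $y(0)=x$, a Gaussian ODE filter places a Gauss--Markov
prior on $y$ and conditions it on the equation at finitely many nodes, after
linearising $F$ \citep{TKSH19,KSH20}. The zeroth-order linearisation (EKF0) freezes
the first argument of $F$ at a current estimate. \citet{LSC24} use a once-integrated
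Ornstein--Uhlenbeck or Brownian prior and one update per step. With the Brownian
prior, the resulting mean is Heun's rule.

We use the same linearisation with another prior: a polynomial of degree five on
$[0,1]$ with constant term $x$ and independent standard Gaussian coefficients
otherwise. Conditioning its derivative at the five Gauss--Legendre nodes of $[0,1]$
amounts to Lagrange interpolation at these nodes, which we denote by $\cI$. Iterated
EKF0 passes thus take the form
\begin{equation}\label{eq:passes}
y^{[0]}\equiv x,\qquad
y^{[j+1]}(u)=x+\int_0^u\cI\big[F(y^{[j]}(\cdot),\cdot)\big](s)\,\dd s .
\end{equation}
Recall that $\cI p=p$ for polynomials $p$ of degree at most $4$, and that
$\int_0^1\cI p=\int_0^1p$ for those of degree at most $9$.

\subsection{The Brownian Parabola and the Brownian Arch}\label{sec:arch}

The processes $w_k(u)=\delta^{-1/2}(B_{t_k+\delta u}-B_{t_k})$, $u\in[0,1]$, are
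independent standard Brownian motions. Put $a_k^0=w_k(1)$ and
$a_k^1=\sqrt3\,(w_k(1)-2\int_0^1w_k)$, which are independent $\cN(0,I_q)$ vectors,
and
\[
b_k(u)=a_k^0u+\sqrt3\,a_k^1u(u-1),\qquad z_k=w_k-b_k .
\]
The piecewise parabola is $\beta(t_k+\delta u)=B_{t_k}+\sqrt\delta\,b_k(u)$. By
\citet[Theorem~3.2]{FLO20}, the \emph{arch} $z_k$ is a centred Gaussian process
independent of $b_k$. Its coordinates are independent, each with variance
\[
v(u)=u(1-u)-3u^2(1-u)^2,
\]
and $z_k(1)=\int_0^1z_k=0$. The information drawn by the solver is the
$\sigma$-field $\cG$ generated by $Z,b_0,\dots,b_{K-1}$. We call
\[
\pi=\cL\big(X_{t_0},\dots,X_{t_K}\mid\cG\big)
\]
the \emph{exact posterior}.

\section{Modelling the Exact Posterior}\label{sec:method}

Primes denote derivatives in $x$, dots denote partial derivatives in time, and
$\sigma_i$ is the $i$-th column of $\sigma$. The arches act on the solution through
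the following functions of $(x,t)$:
\begin{equation}\label{eq:GL}
G^{ij}=\mu''(\sigma_i,\sigma_j)\in\R^d,\qquad V=\mu'\sigma-\dot\sigma,\qquad
\Lambda=\mu'V-V'\mu-\dot V\in\R^{d\times q},
\end{equation}
where $V'\mu$ is the derivative of $V$ in the direction $\mu$. We regard $G$ as the
linear map $S\mapsto\sum_{i,j}S_{ij}G^{ij}$ on symmetric $q\times q$ matrices.

\subsection{The Arch-Corrected Gaussian SDE Filter}

For the mean, we average the drift over the unobserved arch. Fix a finite sigma-point
rule $(\omega_i,\vartheta_i)$ that is symmetric under $\vartheta\mapsto-\vartheta$
and integrates polynomials of degree at most $5$ exactly against $\cN(0,I_q)$.
Negative weights are allowed, so $2q^2+1$ points suffice \citep{MS67}. With
$s=t_k+\delta u$, let
\begin{equation}\label{eq:F}
F_k(y,u)=\delta\sum_i\omega_i\,
\mu\big(y+\sqrt{\delta v(u)}\,\sigma(s)\vartheta_i,\,s\big)
+\sqrt\delta\,\sigma(s)\dot b_k(u).
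\end{equation}
Let $\Psi_k(x)=y^{[3]}(1)$ be the result of three passes~\eqref{eq:passes} with
$F=F_k$. To handle superlinear drifts we follow \citet{BIK16} and project the mean
onto a ball. We centre it at the origin and give it the radius
$R=R_0(1+|Z|)\log(e/\delta)$, where $R_0\ge1$ is any fixed number.

For the covariance, we use the variance that the arch induces in the solution. Given
the current mean $m_k$, write $G_k=G(m_k,t_k)$, $\Lambda_k=\Lambda(m_k,t_k)$ and
\begin{equation}\label{eq:AQ}
\begin{gathered}
A_k=\exp\big(\delta\mu'(m_k,t_k)\big),\qquad
Q_k=\delta^4\sum_{i,j,l}(D_k)_{jl}\,G_k^{ij}(G_k^{il})^\top
+\frac{\delta^5}{720}\Lambda_k\Lambda_k^\top,\\
D_k=\frac{a_k^0(a_k^0)^\top}{720}+\frac{a_k^1(a_k^1)^\top}{8400}
+\frac{11}{25200}I_q .
\end{gathered}
\end{equation}
Algorithm~\ref{alg} returns both the moments and a sample path. We write
$\tilde\pi$ for the law of $(\wtX_{t_0},\dots,\wtX_{t_K})$ given $\cG$. It is a
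Gauss--Markov law with marginals $\cN(m_k,P_k)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Arch-corrected Gaussian SDE filter}\label{alg}
Set $m_0=\wtX_{t_0}=Z$, $P_0=0$ and $\nu_0=0$\;
\For{$k=0$ \KwTo $K-1$}{
Draw the parabola $b_k$ and compute $A_k$, $Q_k$ from~\eqref{eq:AQ}\;
Let $m_{k+1}$ be the projection of $\Psi_k(m_k)$ onto $\{|x|\le R\}$\;
Set $P_{k+1}=A_kP_kA_k^\top+Q_k$\;
Draw an independent $\chi_k\sim\cN(0,I_d)$\;
Set $\nu_{k+1}=A_k\nu_k+Q_k^{1/2}\chi_k$ and $\wtX_{t_{k+1}}=m_{k+1}+\nu_{k+1}$\;
}
\Return $(m_k,P_k,\wtX_{t_k})_{0\le k\le K}$
\end{algorithm}

\begin{assumption}\label{ass}
There is a constant $L\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item $\langle x-y,\mu(x,t)-\mu(y,t)\rangle\le L|x-y|^2$ for all $x,y,t$;
\item $\mu$ is of class $C^6$ on $\R^d\times[0,T]$, and its partial derivatives of
orders $0$ to $6$ are bounded by $L(1+|x|)^L$.
\end{enumerate}
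Moreover, $\sigma$ is of class $C^4$ and $Z$ has moments of all orders.
\end{assumption}

We call~\eqref{eq:sde} \emph{flat} if $G(X_t,t)=0$ almost surely for every $t$, and
\emph{curved} otherwise. We set
\[
\gamma=3/2\ \text{ in the curved case},\qquad\gamma=2\ \text{ in the flat case}.
\]
The algorithm is the same in both cases.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{th:conv}
Under Assumption~\ref{ass}, the following hold for every $p\in[1,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item The local and global errors satisfy
\[
\|X_{t_1}-\wtX_{t_1}\|_{\cL^p}=O(\delta^{\gamma+1/2}),\qquad
\Big\|\max_{k\le K}|X_{t_k}-\wtX_{t_k}|\Big\|_{\cL^p}=O(\delta^{\gamma}),
\]
and the same bounds hold with $m_k$ in place of $\wtX_{t_k}$.
\item $\big\|\max_{k\le K}|\E[X_{t_k}\mid\cG]-m_k|\big\|_{\cL^p}=O(\delta^3)$.
\item If $g\in C^2(\R^d)$ has second derivatives of polynomial growth, then
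$\max_{k\le K}|\E g(X_{t_k})-\E g(\wtX_{t_k})|=O(\delta^3)$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pf1}.

\subsection{Convergence to the Exact Posterior}

For a sequence $x=(x_0,\dots,x_K)$ in $\R^d$ let $|x|_\infty=\max_k|x_k|$. For two
laws on such sequences, let $\cW$ be the infimum of
$\E[|U-U'|_\infty^2]^{1/2}$ over their couplings $(U,U')$. The quantity
$\cW(\pi,\tilde\pi)$ is a function of the input that was drawn.

\begin{theorem}[Gaussian approximation of the exact posterior]\label{th:post}
Under Assumption~\ref{ass}, for every $p\in[1,\infty)$,
\[
\|\cW(\pi,\tilde\pi)\|_{\cL^p}=
\begin{cases}
O\big(\delta^2\log^{7/2}(e/\delta)\big)&\text{in the curved case},\\
O(\delta^{5/2})&\text{in the flat case}.
\end{cases}
\]
In the curved case there is $c>0$ such that, for all small $\delta$, every
$\cG$-measurable Gaussian law $\hat\pi$ on $(\R^d)^{K+1}$ satisfies
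$\E\,\cW(\pi,\hat\pi)\ge c\,\delta^2$.
\end{theorem}
The proof is in Section~\ref{sec:pf2}. Given $\cG$, the leading error in the curved
case is a sum of independent, non-identically distributed quadratic functionals of
the arches. The weights $G_k$ may be singular and are only as regular in time as a
Brownian path. Lemma~\ref{lem:coupling} provides a strong approximation that
tolerates such weights.

\subsection{Uncertainty Calibration}

Let $\Phi(t,s)$ solve $\partial_t\Phi(t,s)=\mu'(X_t,t)\Phi(t,s)$ with
$\Phi(s,s)=I_d$, and define
\[
\Sigma=\int_0^T\Phi(T,t)\,\bar Q(X_t,t)\,\Phi(T,t)^\top\dd t,\qquad
\bar Q=\begin{cases}
\frac{7}{3600}\sum_{i,j}G^{ij}(G^{ij})^\top&\text{(curved)},\\[2pt]
\frac1{720}\Lambda\Lambda^\top&\text{(flat)}.
\end{cases}
\]

\begin{theorem}[Calibration]\label{th:cal}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Both $\delta^{-2\gamma}P_K$ and $\delta^{-2\gamma}\Cov(X_T\mid\cG)$ differ
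from $\Sigma$ by $O(\delta^{1/2})$ in $\cL^p$, for every $p<\infty$.
\item Let $h\in\R^d$ and $N\sim\cN(0,1)$. On the event $\{h^\top\Sigma h>0\}$,
\[
\sup_{x\in\R}\Big|\PP\Big(h^\top(X_T-m_K)\le x\sqrt{h^\top P_Kh}\;\Big|\;\cG\Big)
-\PP(N\le x)\Big|\longrightarrow0\quad\text{in probability.}
\]
\item If $\Sigma=0$ almost surely, then $X_T=\E[X_T\mid\cG]$ almost surely for
every $K$.
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{sec:pf3}.

\begin{remark}[Optimality]
The least mean squared error of a $\cG$-measurable estimate of $X_T$ is
$\E\tr\Cov(X_T\mid\cG)=\delta^{2\gamma}(\E\tr\Sigma+O(\delta^{1/2}))$, and
independent randomisation cannot reduce it. By Theorem~\ref{th:conv}(ii), the mean
squared error of $m_K$ exceeds this minimum by $O(\delta^6)$. Hence, for every
equation satisfying Assumption~\ref{ass}, either the parabolas determine $X_T$, or
$m_K$ attains both the best order and the best constant.
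\end{remark}

\section{Examples}\label{sec:ex}

\subsection{The Ornstein--Uhlenbeck Process}\label{sec:ou}
Take $d=q=1$, $\mu(x)=-x$ and $\sigma=1$. With the integrated Brownian prior, the
EKF0 mean step of \citet{LSC24} is
\[
x\mapsto(1-\delta+\delta^2/2)x+\delta^{1/2}a_k^0
-\tfrac12\delta^{3/2}(a_k^0-\sqrt3\,a_k^1).
\]
The exact step is
$x\mapsto e^{-\delta}x+\delta^{1/2}a_k^0-\frac12\delta^{3/2}(a_k^0-a_k^1/\sqrt3)$,
up to a centred term of order $\delta^{5/2}$. The leading local error is therefore
$-\delta^{3/2}a_k^1/\sqrt3$, and the mean squared error at time $T$ is asymptotic
to $\delta^2(1-e^{-2T})/6$. Sampling only adds independent centred noise, so no
choice of the prior scale improves the order. The equation is flat with $\Lambda=1$,
so the mean squared error of our $m_K$ is asymptotic to $\delta^4(1-e^{-2T})/1440$.

\subsection{The FitzHugh--Nagumo Model}
The test equation of \citet{LSC24} has the form
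\[
\dd X^1=\tau^{-1}\big(s+X^1-(X^1)^3-X^2\big)\dd t,\qquad
\dd X^2=(\alpha+cX^1-X^2)\,\dd t+\varsigma\,\dd B,
\]
with $\tau,\varsigma>0$ and $c\ne\tau$. It satisfies Assumption~\ref{ass} and is
flat, with
\[
\Lambda(x)=\varsigma\big(\tau^{-2}(3(x^1)^2-1+\tau),\ 1-c/\tau\big)^\top .
\]
The matrix $\Sigma$ is almost surely positive definite. Indeed, suppose that
$h^\top\Sigma h=0$ with $h\neq0$, and let $p(t)=\Phi(T,t)^\top h$. Then
$p^\top\Lambda(X)\equiv0$, so $p_2$ is affine in $t$ by~\eqref{eq:second} below, and
so is $p_1=\tau(\dot p_2-p_2)$. As $c\ne\tau$ and $h\ne0$, $p_1$ is not identically
zero. The relation $p^\top\Lambda(X)=0$ then makes $X^1$, and hence $X^2$, smooth on
some interval, which has probability zero.

Thus the strong order is exactly $2$, and the credible intervals for every non-zero
linear function of $X_T$ have asymptotically exact coverage.

\subsection{A Double-Well Equation}
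For $d=q=1$, $\mu(x)=x-x^3$ and $\sigma=1$, we have $G=-6x$. The equation is curved
and the strong order is exactly $1.5$. The limit found by
\citet[Theorem~2.1]{FHK26} for local linearisation has conditional variance
$\Sigma$ with $1/12$ in place of $7/3600$. At equal step size, it is therefore
$300/7\approx43$ times that of $m_K$.

\section{Discussion}

Once the parabolas are drawn, the numerical uncertainty in~\eqref{eq:sde} has an
exact description, and a Gaussian filter can recover it asymptotically. Our filter
does so by making the error of the ODE solver negligible and computing the variance
due to the arches, which removes the need to estimate a prior scale.

A step costs at most $15(2q^2+1)$ drift evaluations, together with the derivatives
in~\eqref{eq:GL} and the matrix operations in Algorithm~\ref{alg}. This is more than
for the filter of \citet{LSC24}, by a factor that does not depend on $\delta$. Our
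results are asymptotic, and we report no numerical experiments. We do not know the
correct power of the logarithm in Theorem~\ref{th:post}, and we do not treat
multiplicative noise.

\section{Supplementary Material}\label{sec:supp}

Constants $C$ do not depend on $\delta$ or $k$. We write $U=\cO(\delta^a)$ if
$\|U\|_{\cL^p}\le C_p\delta^a$ for every $p<\infty$, uniformly in any time indices.
Such bounds multiply by H\"older's inequality and are preserved by conditional
expectations. Let $\mathcal F_k$ be generated by $Z$ and by the $w_j$ and all
auxiliary Gaussian draws with index $j<k$. We write $U_k=\cM(\delta^a)$ if
$U_k=\cO(\delta^a)$, $U_k$ is $\mathcal F_{k+1}$-measurable and
$\E[U_k\mid\mathcal F_k]=0$.

\subsection{Auxiliary Results}

Lemma~\ref{lem:stab} turns local bounds into global ones.
Lemmas~\ref{lem:flow} to~\ref{lem:cov} analyse one step, Lemma~\ref{lem:proj}
removes the projection, and Lemma~\ref{lem:coupling} is the Gaussian coupling.

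\begin{lemma}[Stability]\label{lem:stab}
Let $e_0=0$ and $e_{k+1}=J_ke_k+\xi_k+r_k$ in a Euclidean space, where the $J_k$ are
random linear maps with $\|J_k\|\le e^{2L\delta}$ and $J_k-I=\cO(\delta)$. Then
\begin{equation}\label{eq:stab}
|e|_\infty\le H\max_{k\le K}\Big|\sum_{j<k}\xi_j\Big|+e^{2LT}\sum_{k<K}|r_k|,
\qquad H=1+e^{2LT}\sum_{k<K}\|J_k-I\|=\cO(1).
\end{equation}
If $\xi_k=\cM(\delta^{a+1/2})$ and $r_k=\cO(\delta^{a+1})$, then
$|e|_\infty=\cO(\delta^a)$.
\end{lemma}
\begin{proof}
With $M_k=\sum_{j<k}\xi_j$ we have
$e_{k+1}-M_{k+1}=J_k(e_k-M_k)+(J_k-I)M_k+r_k$. Iterating gives~\eqref{eq:stab}. For
$p\ge2$, the inequalities of Burkholder and Minkowski give
$\||M|_\infty\|_{\cL^p}^2\le C_p\sum_k\|\xi_k\|_{\cL^p}^2$, and the last claim
follows.
\end{proof}

For the next three lemmas, fix $k$, write $t=t_k$, and drop the index $k$ from
$w,b,z,F,D$. For $x\in\R^d$, a continuous path $w$ with $w(0)=0$, and
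$|\eps|\le\sqrt\delta$, let $y$ solve
\begin{equation}\label{eq:y}
\begin{aligned}
y(u)&=x+\psi(u)+\eps^2\int_0^u\mu(y(s),t+\eps^2s)\,\dd s,\qquad u\in[0,1],\\
\psi(u)&=\eps\,\sigma(t+\eps^2u)w(u)-\eps^3\int_0^u\dot\sigma(t+\eps^2s)w(s)\,\dd s .
\end{aligned}
\end{equation}
Let $\varphi_k(x)$ be the value of $y(1)$ for $\eps=\sqrt\delta$ and $w=w_k$.
Integration by parts shows that $X_{t_{k+1}}=\varphi_k(X_{t_k})$. We extend $F$ and
$y^{[j]}$ to these $\eps$ by writing $\eps$ for $\sqrt\delta$ and $\eps^2$ for
$\delta$ in~\eqref{eq:F}.

The symbol $O_*(\eps^j)$ denotes a quantity bounded by
$C|\eps|^j(1+|x|+\sup|w|)^C$, uniformly in $u$ and $t$. Note that $b$, $\dot b$ and
$z$ are $O_*(1)$. We write $\E_z$ for the average over the arch with $b$ fixed. It
preserves $O_*$ bounds.

\begin{lemma}[One-step flow]\label{lem:flow}
We have $y=x+O_*(\eps)$. For $\eps=\sqrt\delta$, the matrices $\varphi_k'(x)$ and
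$\exp(\delta\mu'(x,t))$ both have norm at most $e^{L\delta}$, both equal
$I+O_*(\delta)$, and they differ by $O_*(\delta^{3/2})$. Also
$\varphi_k''(x)=O_*(\delta)$.
\end{lemma}
\begin{proof}
By Assumption~\ref{ass}(i), the function $p=y-x-\psi$ satisfies
$\frac12\frac{\dd}{\dd u}|p|^2\le\eps^2(L|p|^2+|p|\,|\mu(x+\psi,t+\eps^2u)|)$. So
$y$ exists on $[0,1]$ and $p=O_*(\eps^2)$. The same assumption gives
$\langle h,\mu'h\rangle\le L|h|^2$. The Jacobian $\partial_xy$ solves the linear
equation with coefficient $\eps^2\mu'(y(u),t+\eps^2u)$, whose forward propagators
therefore have norm at most $e^{L\eps^2}$. This also holds for the constant
coefficient $\eps^2\mu'(x,t)$. Both coefficients are $O_*(\eps^2)$ and they differ
by $O_*(\eps^3)$, so variation of constants gives the claims on $\varphi_k'$.
Finally, $\partial_x^2y$ solves the first linear equation with zero initial value
and forcing $\eps^2\mu''(\partial_xy,\partial_xy)=O_*(\eps^2)$.
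\end{proof}

Define
\[
\Xi=\frac12\int_0^1\big(ww^\top-\E_z[ww^\top]\big)\dd u,\qquad
\bar z(u)=\int_0^uz(s)\,\dd s,\qquad
\kappa=\int_0^1\bar z\,\dd u=-\int_0^1uz(u)\,\dd u .
\]
We write $\Xi_k$ and $\kappa_k$ for the values at $w=w_k$. Let also
$G^{ijl}=\mu'''(\sigma_i,\sigma_j,\sigma_l)$.

\begin{lemma}[Local error]\label{lem:local}
There are functions $c_j(x,t,w)=O_*(1)$ such that
\[
\varphi_k(x)-\Psi_k(x)=\sum_{j=4}^7\delta^{j/2}c_j(x,t_k,w_k)+O_*(\delta^4).
\]
They satisfy $\E_zc_j=0$ for $j=4,5,6$, and $c_7$ is odd in $w$. Moreover,
\[
c_4=G\,\Xi,\qquad
c_5=\Lambda\kappa+\frac16\sum_{i,j,l}G^{ijl}
\int_0^1\big(w^iw^jw^l-\E_z[w^iw^jw^l]\big)\dd u .
\]
\end{lemma}
\begin{proof}
Coefficients written without arguments are evaluated at $(x,t)$.

\emph{Step 1: expansions.} Say that $y$ has an expansion of order $n$ if
$y=\sum_{j<n}\eps^jy_j(u)+O_*(\eps^n)$, with $y_j=O_*(1)$ independent of $\eps$. If
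this holds for some $n\le6$, Taylor's formula and Assumption~\ref{ass}(ii) give an
expansion of order $n$ for $\mu(y(u),t+\eps^2u)$. Since $\psi$ has one of order $8$,
\eqref{eq:y} gives one of order $n+2$ for $y$. Starting from $n=0$, which is covered
by Lemma~\ref{lem:flow}, we reach order $8$. As $\cI$ is bounded for the supremum
norm, induction on $j$ shows in the same way that each $y^{[j]}$ has an expansion of
order $8$.

Let $c_j$ be the coefficient of $\eps^j$ in $y(1)-y^{[3]}(1)$. Both terms are
invariant under $(\eps,w)\mapsto(-\eps,-w)$, the second by the symmetry of the sigma
points. Hence $c_7$ is odd in $w$. Matching powers in~\eqref{eq:y} gives $y_0=x$ and
\begin{equation}\label{eq:coef}
\begin{aligned}
y_1&=\sigma w,\qquad y_2=\mu u,\qquad y_3=u\dot\sigma w+V\int_0^uw,\\
y_4(1)&=\tfrac12(\mu'\mu+\dot\mu)+\tfrac12\int_0^1\mu''(\sigma w,\sigma w)\,\dd u,\\
y_5(1)&=\tfrac12\ddot\sigma w(1)+\int_0^1\Big[\mu'y_3
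+u\big(\mu''(\mu,\sigma w)+\dot\mu'\sigma w-\ddot\sigma w\big)
+\tfrac16\mu'''(\sigma w,\sigma w,\sigma w)\Big]\dd u .
\end{aligned}
\end{equation}

\emph{Step 2: an equation for the conditional mean.} Let $Y=\E_zy$, $\zeta=y-Y$ and
$\zeta_0(u)=\eps\sigma(t+\eps^2u)z(u)$. By~\eqref{eq:coef},
\[
\zeta=\zeta_0+\eps^3V\bar z+O_*(\eps^4).
\]
Under $\E_z$, both $\zeta$ and $\zeta_0$ are centred, and their third and fourth
moments differ by $O_*(\eps^5)$. Their second moments differ by
$\eps^4r(u)(\sigma V^\top+V\sigma^\top)+O_*(\eps^5)$, where
$r(u)=\E[z^1(u)\bar z^1(u)]$ and $z^1$ is the first coordinate of $z$. The sigma
points in~\eqref{eq:F} reproduce the moments of $\zeta_0(u)$ up to order five.
Expand $\mu$ to fourth order around $Y(u)$, both in $\E_z\mu(Y+\zeta,t+\eps^2u)$ and
in $F(Y(u),u)$, and average~\eqref{eq:y}. This yields
\begin{equation}\label{eq:Y}
Y(u)=x+\int_0^uF(Y(s),s)\,\dd s
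+\eps^6\sum_i\mu''(\sigma_i,V_i)\int_0^ur(s)\,\dd s+O_*(\eps^7).
\end{equation}
The explicit $\eps^6$ term vanishes at $u=1$, because
$\int_0^1r=\frac12\E[\bar z^1(1)^2]=0$.

\emph{Step 3: the three passes.} Let $Y_j=\E_zy_j$ and write
$F(Y(u),u)=\sum_{j=1}^6\eps^jp_j(u)+O_*(\eps^7)$. By~\eqref{eq:Y},
$Y_j=\int_0^up_j$ for $1\le j\le5$. We claim that $p_j$ is a polynomial in $u$ of
degree at most $\max(1,2j-4)$, which implies $\deg Y_j\le2j$ for $j\le5$.

The noise term of $F$ contributes degrees $1,2,3$ to $p_1,p_3,p_5$. The drift term
contributes to $p_j$ the coefficient of $\eps^{j-2}$ in the sigma-point sum. That
sum expands into products of the factors $\eps^iY_i(u)$, $\eps^2u$ and $\eps^2v(u)$,
since odd powers of $\eps\sqrt{v(u)}$ cancel by symmetry. By induction, each factor
has degree in $u$ at most twice its power of $\eps$. This proves the claim.

So $p_1,\dots,p_4$ have degree at most $4$, and $p_5,p_6$ have degree at most $8$.
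By~\eqref{eq:Y} and the exactness properties of $\cI$,
\[
Y(u)-x-\int_0^u\cI[F(Y(\cdot),\cdot)]\,\dd s=
\begin{cases}O_*(\eps^5)&\text{for all }u,\\O_*(\eps^7)&\text{for }u=1.\end{cases}
\]
For arguments that are $O_*(1)$, $F$ is Lipschitz in $y$ with constant
$O_*(\eps^2)$. Starting from $Y-y^{[0]}=O_*(\eps)$, we get in turn
\[
Y-y^{[1]}=O_*(\eps^3),\qquad Y-y^{[2]}=O_*(\eps^5),\qquad
Y(1)-y^{[3]}(1)=O_*(\eps^7).
\]

\emph{Step 4: the coefficients.} By Step~3, $c_j=y_j(1)-\E_zy_j(1)$ for $j\le6$.
Since $z(1)=\bar z(1)=0$, \eqref{eq:coef} gives $c_j=0$ for $j\le3$, and it gives
$c_4=G\,\Xi$. The part of $y_5(1)$ that is linear in $w$, evaluated at $z$, is
\[
\big(\mu'V-\mu'\dot\sigma-\mu''(\mu,\sigma\,\cdot)-\dot\mu'\sigma+\ddot\sigma\big)
\kappa=\Lambda\kappa .
\]
The cubic part gives the remaining term of $c_5$.
\end{proof}

\begin{lemma}[Local covariances]\label{lem:cov}
We have $\kappa_k\sim\cN(0,I_q/720)$. Let $\Gamma_k$ be the covariance of $\Xi_k$
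given $\cG$, as an operator on symmetric matrices with the Frobenius inner product.
Then $\langle S,\Gamma_kS\rangle=\tr(SD_kS)$. In particular,
\[
\tfrac{11}{25200}I\preceq\Gamma_k\preceq(1+|a_k^0|^2+|a_k^1|^2)I,\qquad
Q_k=\delta^4G_k\Gamma_kG_k^\top+\tfrac{\delta^5}{720}\Lambda_k\Lambda_k^\top .
\]
\end{lemma}
\begin{proof}
Integration by parts gives $\kappa=\frac12\int_0^1(u^2-u+\frac16)\,\dd z$. The
integrand is orthogonal to affine functions, so $\dd z$ may be replaced by $\dd w$,
and each coordinate has variance $\frac14\cdot\frac1{180}$. For $q=1$,
\citet[Theorem~1.3]{FLO20} states that
\[
\Var\Big(\int_0^1w^2\,\Big|\,b\Big)=\frac{11}{6300}+\frac{w(1)^2}{180}
+\frac1{175}\Big(\int_0^1w-\frac{w(1)}2\Big)^2 .
\]
The last square equals $(a^1)^2/12$, so $\Var(\Xi\mid b)=D$. For general $q$,
rotation invariance lets us take $S$ diagonal. The coordinates of $w$ are
independent, so $\Var(\tr(S\Xi)\mid b)=\sum_iS_{ii}^2D_{ii}=\tr(SDS)$. The formula
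for $Q_k$ follows on taking $S_{ij}=h^\top G_k^{ij}$ with $h\in\R^d$.
\end{proof}

\begin{lemma}[The projection is rarely active]\label{lem:proj}
We have $\sup_t|X_t|=\cO(1)$, $|m|_\infty=\cO(1)$, and
$m_{k+1}-\Psi_k(m_k)=\cO(\delta^a)$ for every $a>0$.
\end{lemma}
\begin{proof}
Assumption~\ref{ass} implies $\langle x,\mu(x,t)\rangle\le C(1+|x|^2)$. By It\^o's
formula, $U_t=(1+|X_t|^2)^{1/2}$ satisfies $\dd U\le CU\dd t+\dd M$, where $M$ is a
continuous martingale with $\dd\langle M\rangle\le C\dd t$. Hence
$X^*=\sup_t|X_t|\le C(1+|Z|+M^*)$, where $M^*=\sup_t|\int_0^te^{-Cs}\dd M_s|$
satisfies $\PP(M^*>x)\le2e^{-x^2/C}$. So $X^*=\cO(1)$, and
$\PP(X^*>R-1)=O(\delta^a)$ for every $a$.

Let $l_k=\varphi_k(m_k)-\Psi_k(m_k)$ and $l^*=e^{LT}\sum_k|l_k|$. Since
$|m_k|\le R$, Lemma~\ref{lem:local} gives $l_k=\cO(\delta^{3/2})$, so
$l^*=\cO(\delta^{1/2})$. The complement of $\Omega_0=\{X^*\le R-1,\ l^*\le1\}$ thus
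has probability $O(\delta^a)$ for every $a$. By Lemma~\ref{lem:flow},
\[
|X_{t_{k+1}}-\Psi_k(m_k)|\le e^{L\delta}|X_{t_k}-m_k|+|l_k| .
\]
By induction, on $\Omega_0$ the left side is at most
$e^{Lt_k}\sum_{j\le k}|l_j|\le1$, the projection never acts, and
$|m|_\infty\le X^*+1$. Off $\Omega_0$, we use that $|m|_\infty\le R$ and that $R$
and $\Psi_k(m_k)$ are $\cO(\delta^{-1})$. The Cauchy--Schwarz inequality concludes.
\end{proof}

The last lemma combines the dyadic scheme of \citet{KMT75} with the transport bound
by Stein kernels of \citet{LNP15}. Stein's method was brought to strong embeddings by
\citet{Chatterjee12}, and \citet{GN02} treat scalar sums with $\frac12$-H\"older
weights. The use of such couplings for SDE schemes is due to \citet{Davie14}.

Let $E$ be a Euclidean space and $n\ge0$. For $0\le\ell\le n$, let $\Pi_\ell$ be the
orthogonal projection of $E^{2^n}$ that averages a sequence over each dyadic block
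of $2^\ell$ indices. Thus $\Pi_0=I$. Put $\Pi_{n+1}=0$.

\begin{lemma}[Gaussian coupling]\label{lem:coupling}
Let $\Xi=(\Xi_j)_{0\le j<2^n}$, where the $\Xi_j\in E$ are built on independent
Gaussian spaces and have coordinates in the sum of the first and second Wiener
chaoses. Suppose that their covariances satisfy
$\lambda I\preceq\Gamma_j\preceq\bar\lambda I$ with $\lambda>0$, and let $\Gamma$ be
the block-diagonal matrix with blocks $\Gamma_j$. Then $\Xi$ can be coupled with
$N\sim\cN(0,\Gamma)$ so that, for every finite non-empty $\cS\subset E^{2^n}$,
\[
\Big\|\max_{g\in\cS}|\langle g,\Xi-N\rangle|\Big\|_{\cL^2}
\le C\frac{\bar\lambda}{\sqrt\lambda}\,(1+\log|\cS|)^{3/2}
\max_{g\in\cS}\sum_{\ell=1}^{n+1}2^{-\ell/2}|g-\Pi_\ell g|,
\]
where $C$ depends only on $\dim E$.
\end{lemma}
\begin{proof}
We use hypercontractivity in the following form: a variable $U$ in the sum of the
chaoses of orders at most $s$ satisfies
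$\|U\|_{\cL^p}\le(p-1)^{s/2}\|U\|_{\cL^2}$ for $p\ge2$
\citep[Theorem~5.10]{Janson97}.

\emph{Step 1: a Stein kernel.} Split each coordinate as
$\Xi^a=\Xi^{a,1}+\Xi^{a,2}$ according to the chaos. With $\mathrm D$ the Malliavin
derivative, set
$\tau_{ab}=\langle\mathrm D\Xi^{a,1}+\frac12\mathrm D\Xi^{a,2},\mathrm D\Xi^b\rangle$.
Gaussian integration by parts gives
$\E[\Xi^af(\Xi)]=\sum_b\E[\tau_{ab}\,\partial_bf(\Xi)]$ for $f\in C^1$ with bounded
gradient. In particular $\E\tau=\Gamma$. The matrix
$\Delta=\frac12(\tau+\tau^\top)-\Gamma$ is block diagonal, with independent centred
blocks $\Delta_j$ whose entries lie in the chaoses of orders at most two. Since
$\E\|\mathrm D\Xi^a\|^2\le2\bar\lambda$, hypercontractivity gives
$\E\|\Delta_j\|^2\le C\bar\lambda^2$.

\emph{Step 2: splitting by scales.} Let $N\sim\cN(0,\Gamma)$ be, for now,
independent of the Gaussian spaces above, and define
\[
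M=\sum_{\ell=0}^n(\Pi_\ell-\Pi_{\ell+1})\,\Delta\,(\Pi_\ell+\Pi_{\ell+1}),\qquad
U=M\Gamma^{-1}N .
\]
The symmetric part of the $\ell$-th term is
$\Pi_\ell\Delta\Pi_\ell-\Pi_{\ell+1}\Delta\Pi_{\ell+1}$, so that of $M$ is $\Delta$.
For deterministic $h$, independence of the blocks gives
\[
\E|\Pi_{\ell+1}\Delta h|^2\le\E|\Pi_\ell\Delta h|^2
=2^{-\ell}\sum_j\E|\Delta_jh_j|^2\le C\bar\lambda^22^{-\ell}|h|^2 .
\]
Apply this to $h=(\Pi_\ell-\Pi_{\ell+1})g$, whose norm is at most
$|g-\Pi_{\ell+1}g|$. We obtain
\begin{equation}\label{eq:U}
\|\langle g,U\rangle\|_{\cL^2}\le\lambda^{-1/2}\|M^\top g\|_{\cL^2}
\le C\frac{\bar\lambda}{\sqrt\lambda}\sum_{\ell=1}^{n+1}2^{-\ell/2}|g-\Pi_\ell g| .
\end{equation}
Write $|x|_\cS=\max_{g\in\cS}|\langle g,x\rangle|$. Each $\langle g,U\rangle$ lies
in the chaoses of orders at most three. Taking $p=2+\log|\cS|$ gives
\begin{equation}\label{eq:Umax}
\big\||U|_\cS\big\|_{\cL^2}\le|\cS|^{1/p}\max_{g\in\cS}\|\langle g,U\rangle\|_{\cL^p}
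\le e\,(1+\log|\cS|)^{3/2}\max_{g\in\cS}\|\langle g,U\rangle\|_{\cL^2}.
\end{equation}

\emph{Step 3: transport.} Let $W_\theta=\Xi\cos\theta+N\sin\theta$ for
$\theta\in[0,\pi/2]$, and let $f$ be smooth with compact support. Integrating by
parts in $\Xi$ and in $N$, and using the symmetry of $\nabla^2f$, we find
\[
\frac{\dd}{\dd\theta}\E f(W_\theta)
=-\sin\theta\cos\theta\;\E\langle\Delta,\nabla^2f(W_\theta)\rangle
=-\sin\theta\cos\theta\;\E\langle M,\nabla^2f(W_\theta)\rangle
=-\cos\theta\;\E\langle U,\nabla f(W_\theta)\rangle .
\]
The last equality is another integration by parts in $N$, which is independent of
$(M,\Xi)$. So the laws of $W_\theta$ solve the continuity equation with velocity
$\mathbf v_\theta(x)=-\cos\theta\;\E[U\mid W_\theta=x]$.

The superposition principle \citep[Theorem~8.2.1]{AGS08} states that a weakly
continuous solution of the continuity equation, with a velocity that is square
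integrable against it, is the family of marginals of a random absolutely continuous
curve solving $\dot x_\theta=\mathbf v_\theta(x_\theta)$. The pair $(x_0,x_{\pi/2})$
is the required coupling. Indeed, by the inequalities of Minkowski and Jensen,
\[
\big\||x_0-x_{\pi/2}|_\cS\big\|_{\cL^2}
\le\int_0^{\pi/2}\big\||\mathbf v_\theta(W_\theta)|_\cS\big\|_{\cL^2}\,\dd\theta
\le\big\||U|_\cS\big\|_{\cL^2},
\]
and~\eqref{eq:U} and~\eqref{eq:Umax} bound the right side.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv}}\label{sec:pf1}

Errors are propagated by the exact flow, which is globally Lipschitz by
Lemma~\ref{lem:flow}, so no stability property of $\Psi_k$ is needed. From now on,
$e_k=X_{t_k}-m_k$ and $c_{j,k}=c_j(m_k,t_k,w_k)$.

\begin{proof}[Proof of (i)]
The path $w_k$ is independent of $\mathcal F_k$ and each $c_j(x,t,\cdot)$ is
centred, so $c_{j,k}=\cM(1)$. Lemmas~\ref{lem:local} and~\ref{lem:proj} give
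\begin{equation}\label{eq:rec}
e_{k+1}=J_ke_k+\sum_{j=4}^7\delta^{j/2}c_{j,k}+\cO(\delta^4),\qquad
J_k=\int_0^1\varphi_k'(m_k+se_k)\,\dd s .
\end{equation}
By Lemma~\ref{lem:flow}, both $J_k$ and $A_k$ satisfy the hypotheses of
Lemma~\ref{lem:stab}. Hence $|e|_\infty=\cO(\delta^{3/2})$.

In the flat case the continuous semimartingales $G^{ij}(X_t,t)$ vanish identically.
So do their quadratic variations $\sum_l\int|G^{ijl}(X_t,t)|^2\dd t$, and therefore
$G^{ijl}(X_t,t)\equiv0$. The mean value theorem then gives
\begin{equation}\label{eq:flat}
G_k=\cO(\delta^{3/2}),\qquad G^{ijl}(m_k,t_k)=\cO(\delta^{3/2})
\qquad\text{(flat case).}
\end{equation}
In both cases, \eqref{eq:rec} becomes
\begin{equation}\label{eq:rec2}
e_{k+1}=J_ke_k+\xi_k+\cM(\delta^{\gamma+1})+\cO(\delta^4),\qquad
\xi_k=\delta^2G_k\Xi_k+\delta^{5/2}\Lambda_k\kappa_k=\cM(\delta^{\gamma+1/2}).
\end{equation}
Thus $e_1=\cO(\delta^{\gamma+1/2})$, and $|e|_\infty=\cO(\delta^\gamma)$ by
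Lemma~\ref{lem:stab}. By~\eqref{eq:AQ} and~\eqref{eq:flat} we also have
$Q_k^{1/2}\chi_k=\cM(\delta^{\gamma+1/2})$, so $\nu$ obeys the same two bounds.
Finally, $X_{t_k}-\wtX_{t_k}=e_k-\nu_k$.
\end{proof}

\begin{proof}[Proof of (ii)]
By the bound on $\varphi_k''$, we have
$J_ke_k-\varphi_k'(m_k)e_k=\cO(\delta)|e_k|^2=\cO(\delta^4)$. Given $\cG$, the
matrix $\varphi_k'(m_k)$ depends only on $z_k$ and the vector $e_k$ only on
$z_0,\dots,z_{k-1}$, so they are conditionally independent. Put
$\bar e_k=\E[e_k\mid\cG]$ and $\bar J_k=\E[\varphi_k'(m_k)\mid\cG]$. As
$\E[c_{j,k}\mid\cG]=0$ for $j\le6$, conditioning~\eqref{eq:rec} gives
\[
\bar e_{k+1}=\bar J_k\bar e_k+\delta^{7/2}(\E_zc_7)(m_k,t_k,b_k)+\cO(\delta^4).
\]
The law of the arch is symmetric, so $\E_zc_7$ is odd in $b$ and the middle term is
$\cM(\delta^{7/2})$. Lemma~\ref{lem:stab} applies to $\bar J_k$ and gives
$|\bar e|_\infty=\cO(\delta^3)$.
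\end{proof}

\begin{proof}[Proof of (iii)]
Expand $g$ around $m_k$. The quadratic remainders are $\cO(\delta^3)$ by (i), and
$\E[\nu_k\mid\cG]=0$. Hence
$\E g(X_{t_k})-\E g(\wtX_{t_k})=\E[g'(m_k)\bar e_k]+O(\delta^3)$, which is
$O(\delta^3)$ by (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{th:post}}\label{sec:pf2}

For a sequence $\xi$, define $\cA\xi$ by $(\cA\xi)_0=0$ and
$(\cA\xi)_{k+1}=A_k(\cA\xi)_k+\xi_k$. The linear map $\cA$ is $\cG$-measurable. We
first reduce $e$ to $\cA\xi$, with $\xi$ from~\eqref{eq:rec2}, and then replace
$\Xi$ by a Gaussian sequence.

\begin{proof}[Proof of the upper bounds]
Lemma~\ref{lem:flow} gives $J_k-A_k=\cO(\delta^{3/2})$, so
$(J_k-A_k)e_k=\cO(\delta^{\gamma+3/2})$. By~\eqref{eq:rec2} and
Lemma~\ref{lem:stab},
\begin{equation}\label{eq:lin}
|e-\cA\xi|_\infty=\cO(\delta^{\gamma+1/2}).
\end{equation}
Let $N_k=\Gamma_k^{1/2}\chi_k'$ with new independent standard Gaussian $\chi_k'$,
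and let $\xi_k'=\delta^2G_kN_k+\delta^{5/2}\Lambda_k\kappa_k$. By
Lemma~\ref{lem:cov}, given $\cG$ the $\xi_k'$ are independent with laws
$\cN(0,Q_k)$. So $m+\cA\xi'$ has conditional law $\tilde\pi$, while $m+e$ has
conditional law $\pi$.

In the flat case, \eqref{eq:flat} gives $\xi_k-\xi_k'=\cM(\delta^{7/2})$. Then
$|e-\cA\xi'|_\infty=\cO(\delta^{5/2})$ by~\eqref{eq:lin} and Lemma~\ref{lem:stab},
which proves the claim.

In the curved case, the terms $\delta^{5/2}\Lambda_k\kappa_k$ contribute
$\cO(\delta^2)$ to $|\cA\xi|_\infty$ and $|\cA\xi'|_\infty$. The triangle
inequality for $\cW$, \eqref{eq:lin} and~\eqref{eq:stab} give
\begin{equation}\label{eq:red}
\cW(\pi,\tilde\pi)\le\delta^2H\inf
\E\Big[\max_{k\le K}\Big|\sum_{j<k}G_j(\Xi_j-N_j)\Big|^2\,\Big|\,\cG\Big]^{1/2}
+\cO(\delta^2).
\end{equation}
Here $H=\cO(1)$ is built from the $A_k$ and is $\cG$-measurable, and the infimum is
over couplings of the conditional laws of $\Xi$ and $N$.

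Fix the value of $(Z,b_0,\dots,b_{K-1})$. Then
$\Xi_j=\frac12\int_0^1(b_jz_j^\top+z_jb_j^\top+z_jz_j^\top-vI_q)\,\dd u$ lies in the
first two chaoses of $z_j$. Choose $n$ with $K\le2^n<2K$, and extend the sequence to
length $2^n$ by independent standard Gaussian vectors. By Lemma~\ref{lem:cov},
Lemma~\ref{lem:coupling} applies with
\[
\lambda=\tfrac{11}{25200},\qquad
\bar\lambda=1+\max_{k<K}(|a_k^0|^2+|a_k^1|^2)=\cO(\log(e/\delta)).
\]
Let $\cS$ consist of the $dK$ sequences $g_j=\mathbf 1_{j<k}G_j^\top h$, where
$1\le k\le K$ and $h$ is a standard basis vector of $\R^d$. Write
$[j]_\ell=2^\ell\lfloor2^{-\ell}j\rfloor$. On a block contained in $\{j<k\}$, the
average of $g$ approximates $g$ at least as well as its first entry does. At most
one block is cut by $k$. Hence, for $g\in\cS$ and $1\le\ell\le n$,
\[
2^{-\ell}|g-\Pi_\ell g|^2\le s_\ell^2:=\max_{j<K}\|G_j\|^2
+2^{-\ell}\sum_{j<K}\|G_j-G_{[j]_\ell}\|^2 .
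\]
This also holds for $\ell=n+1$, because $|g|^2\le2^n\max_j\|G_j\|^2$.

Since $X_t-X_s=\cO(|t-s|^{1/2})$ and $|e|_\infty=\cO(\delta^{3/2})$, we have
$G_j-G_{[j]_\ell}=\cO((2^\ell\delta)^{1/2})$. As $K\delta=T$, it follows that
$s_\ell=\cO(1)$ uniformly in $\ell$. The infimum in~\eqref{eq:red} is therefore at
most
\[
C\bar\lambda\,(1+\log(dK))^{3/2}\sum_{\ell=1}^{n+1}s_\ell
=\cO\big(\log^{7/2}(e/\delta)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
For a linear map $G$ from symmetric matrices to $\R^d$ and a parabola $b$, let
$\rho(G,b)$ be the $2$-Wasserstein distance from the law of $G\,\Xi$ given $b$ to
the set of Gaussian laws on $\R^d$, degenerate ones included. This set is closed,
and $\rho$ is continuous. If $G\ne0$, some coordinate of $G\,\Xi$ has the form
$\sum_i\{\alpha_i\eta_i+\lambda_i(\eta_i^2-1)\}$, with independent standard Gaussian
$\eta_i$ and some $\lambda_i\ne0$. Its fourth cumulant
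$48\sum_i\lambda_i^2(\lambda_i^2+\alpha_i^2)$ is positive, so $\rho(G,b)>0$.

By path continuity there is $t<T$ with $\PP(G(X_t,t)\ne0)>0$. Let
$k=\lfloor t/\delta\rfloor$. By~\eqref{eq:rec2},
\[
X_{t_{k+1}}-X_{t_k}=m_{k+1}-m_k+\delta^2G_k\Xi_k+\cO(\delta^{5/2}).
\]
The map $x\mapsto x_{k+1}-x_k$ is $2$-Lipschitz for $|\cdot|_\infty$ and sends
Gaussian laws to Gaussian laws. Also $m_{k+1}-m_k$ is $\cG$-measurable. Hence
\[
2\,\E\,\cW(\pi,\hat\pi)\ge\delta^2\,\E\rho(G_k,b_k)-C\delta^{5/2},
\]
with $C$ independent of $\hat\pi$. As $\delta\to0$, the pair $(G_k,b_k)$ converges
in law to $(G(X_t,t),b)$, where $b$ is an independent parabola. By Fatou's lemma,
$\liminf\E\rho(G_k,b_k)>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cal}}\label{sec:pf3}

\begin{proof}[Proof of (i)]
The matrix $D_k$ is independent of $\mathcal F_k$ and has mean $\frac7{3600}I_q$.
With~\eqref{eq:flat} and Theorem~\ref{th:conv}(i), this gives in both cases
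\[
Q_k=\delta^{2\gamma+1}\bar Q(X_{t_k},t_k)+\cM(\delta^{2\gamma+1})
+\cO(\delta^{2\gamma+2}).
\]
Let $A_{K,k}=A_{K-1}\cdots A_k$, with $A_{K,K}=I$. Lemma~\ref{lem:stab}, applied to
the maps $P\mapsto A_kPA_k^\top$ and the last two terms above, yields
\[
\delta^{-2\gamma}P_K=\delta\sum_{k<K}A_{K,k+1}\,\bar Q(X_{t_k},t_k)\,A_{K,k+1}^\top
+\cO(\delta^{1/2}).
\]
The matrices $A_j$ and $\Phi(t_{j+1},t_j)=\varphi_j'(X_{t_j})$ have norm at most
$e^{L\delta}$ and differ by $\cO(\delta^{3/2})$. Telescoping the products gives
$A_{K,k+1}=\Phi(T,t)+\cO(\delta^{1/2})$ for $t\in[t_k,t_{k+1}]$. For such $t$ we
also have $\bar Q(X_{t_k},t_k)=\bar Q(X_t,t)+\cO(\delta^{1/2})$. Thus
$\delta^{-2\gamma}P_K=\Sigma+\cO(\delta^{1/2})$.

Next, \eqref{eq:lin} and $e_K=\cO(\delta^\gamma)$ give
$\Cov(X_T\mid\cG)=\Cov((\cA\xi)_K\mid\cG)+\cO(\delta^{2\gamma+1/2})$. The $\xi_k$
are independent given $\cG$. By Lemma~\ref{lem:cov}, $\Cov(\xi_k\mid\cG)-Q_k$
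consists of the cross-covariances of the two terms of $\xi_k$, which are
$\|G_k\|\,\cO(\delta^{9/2})=\cO(\delta^{2\gamma+3/2})$. Summing over $k$ gives
$\Cov(X_T\mid\cG)=P_K+\cO(\delta^{2\gamma+1/2})$.
\end{proof}

\begin{proof}[Proof of (ii)]
If a real variable $U$ is coupled with $N\sim\cN(0,1)$, then for all $x$ and
$\eta>0$,
\[
|\PP(U\le x)-\PP(N\le x)|\le\eta+\eta^{-1}\E|U-N| .
\]
Apply this under the conditional laws and optimise over $\eta$. When
$h^\top P_Kh>0$, the supremum in the statement is at most
$2\,(|h|\,\cW(\pi,\tilde\pi))^{1/2}(h^\top P_Kh)^{-1/4}$. By Theorem~\ref{th:post}
and part (i), $\delta^{-\gamma}\cW(\pi,\tilde\pi)\to0$ and
$\delta^{-2\gamma}h^\top P_Kh\to h^\top\Sigma h$ in probability.
\end{proof}

\begin{proof}[Proof of (iii)]
As $\Phi$ is invertible, $\Sigma=0$ forces $\bar Q(X_t,t)\equiv0$. So the equation
is flat and $\Lambda(X_t,t)\equiv0$. We have
$\partial_t[\Phi(T,t)\sigma(t)]=-\Phi(T,t)V(X_t,t)$, and It\^o's formula gives
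\[
\dd V_i(X_t,t)=\Big(\dot V_i+V_i'\mu+\tfrac12\sum_jG^{ijj}\Big)\dd t
+\sum_jG^{ij}\,\dd B^j .
\]
For a flat equation the terms in $G$ vanish along $X$, as shown in
Section~\ref{sec:pf1}. Every flat equation therefore satisfies
\begin{equation}\label{eq:second}
\partial_t^2\big[\Phi(T,t)\sigma(t)\big]=\Phi(T,t)\Lambda(X_t,t).
\end{equation}
In the present case, $t\mapsto\Phi(T,t)\sigma(t)$ is thus almost surely affine.

Through~\eqref{eq:y}, $X$ and $\Phi$ are defined for every continuous driving path
starting at $0$, and depend continuously on it in the supremum norm. Wiener measure
has full support. So, for almost every value of $Z$, the function
$\Phi(T,\cdot)\sigma$ is affine for every driving path. The derivative of $X_T$ with
respect to the driving path, in a $C^1$ direction $h$ with $h(0)=0$, is
$\int_0^T\Phi(T,t)\sigma(t)\dot h(t)\,\dd t$. It vanishes whenever
$h(T)=\int_0^Th=0$, so adding such an $h$ to the driving path leaves $X_T$
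unchanged. The path $B-\beta$ is a uniform limit of such $h$. Hence $X_T$ equals the
solution driven by $\beta$, which is $\cG$-measurable.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ambrosio et~al.(2008)]{AGS08}
Ambrosio, L., Gigli, N. and Savar\'e, G. (2008). \emph{Gradient Flows in Metric
Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser.

\bibitem[Beyn et~al.(2016)]{BIK16}
Beyn, W.-J., Isaak, E. and Kruse, R. (2016). Stochastic C-stability and
B-consistency of explicit and implicit Euler-type schemes. \emph{J. Sci. Comput.} 67.

\bibitem[Castell and Gaines(1996)]{CG96}
Castell, F. and Gaines, J. (1996). The ordinary differential equation approach to
asymptotically efficient schemes for solution of stochastic differential equations.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 231--250.

\bibitem[Chatterjee(2012)]{Chatterjee12}
Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probab. Theory
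Related Fields} 152.

\bibitem[Clark(1982)]{Clark82}
Clark, J.~M.~C. (1982). An efficient approximation scheme for a class of stochastic
differential equations. In \emph{Advances in Filtering and Optimal Stochastic
Control}. Springer.

\bibitem[Davie(2014)]{Davie14}
Davie, A.~M. (2014). KMT theory applied to approximations of SDE. In
\emph{Stochastic Analysis and Applications 2014}. Springer.

\bibitem[Foster et~al.(2020)]{FLO20}
Foster, J., Lyons, T. and Oberhauser, H. (2020). An optimal polynomial approximation
of Brownian motion. \emph{SIAM J. Numer. Anal.} 58. arXiv:1904.06998.

\bibitem[Foster et~al.(2024)]{FRS24}
Foster, J., dos Reis, G. and Strange, C. (2024). High order splitting methods for
SDEs satisfying a commutativity condition. \emph{SIAM J. Numer. Anal.} 62.
arXiv:2210.17543.

\bibitem[Fukasawa et~al.(2026)]{FHK26}
Fukasawa, M., Hirokane, M. and Kardaras, K. (2026). Error distribution of the local
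linearization method for stochastic differential equations with additive Brownian
noise. arXiv:2608.16256.

\bibitem[Gaudlitz and Wang(2026)]{GW26}
Gaudlitz, S. and Wang, S. (2026). Bernstein--von Mises theorems for Bayesian
probabilistic numerics. arXiv:2609.04124.

\bibitem[Grama and Nussbaum(2002)]{GN02}
Grama, I. and Nussbaum, M. (2002). A functional Hungarian construction for sums of
independent random variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38.

\bibitem[Hennig et~al.(2022)]{HOK22}
Hennig, P., Osborne, M.~A. and Kersting, H. (2022). \emph{Probabilistic Numerics}.
Cambridge University Press.

\bibitem[Janson(1997)]{Janson97}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kersting et~al.(2020)]{KSH20}
Kersting, H., Sullivan, T.~J. and Hennig, P. (2020). Convergence rates of Gaussian
ODE filters. \emph{Stat. Comput.} 30.

\bibitem[Kloeden and Platen(1992)]{KP92}
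Kloeden, P.~E. and Platen, E. (1992). \emph{Numerical Solution of Stochastic
Differential Equations}. Springer.

\bibitem[Koml\'os et~al.(1975)]{KMT75}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums
of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.

\bibitem[Ledoux et~al.(2015)]{LNP15}
Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev
and transport inequalities. \emph{Geom. Funct. Anal.} 25.

\bibitem[Le~Fay et~al.(2024)]{LSC24}
Le Fay, Y., S\"arkk\"a, S. and Corenflos, A. (2024). Modelling pathwise uncertainty
of Stochastic Differential Equations samplers via Probabilistic Numerics.
arXiv:2401.03338.

\bibitem[Lysy(2016)]{Lysy16}
Lysy, M. (2016). Comment on article by Chkrebtii, Campbell, Calderhead, and
Girolami. \emph{Bayesian Anal.} 11.

\bibitem[McNamee and Stenger(1967)]{MS67}
McNamee, J. and Stenger, F. (1967). Construction of fully symmetric numerical
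integration formulas. \emph{Numer. Math.} 10.

\bibitem[Milstein and Tretyakov(2004)]{MT04}
Milstein, G.~N. and Tretyakov, M.~V. (2004). \emph{Stochastic Numerics for
Mathematical Physics}. Springer.

\bibitem[M\"uller-Gronbach(2004)]{MG04}
M\"uller-Gronbach, T. (2004). Optimal pointwise approximation of SDEs based on
Brownian motion at discrete points. \emph{Ann. Appl. Probab.} 14, 1605--1642.

\bibitem[Newton(1986)]{Newton86}
Newton, N.~J. (1986). An asymptotically efficient difference formula for solving
stochastic differential equations. \emph{Stochastics} 19.

\bibitem[R\"o{\ss}ler(2010)]{Rossler10}
R\"o{\ss}ler, A. (2010). Runge--Kutta methods for the strong approximation of
solutions of stochastic differential equations. \emph{SIAM J. Numer. Anal.} 48.

\bibitem[Sabanis and Zhang(2019)]{SZ19}
Sabanis, S. and Zhang, Y. (2019). On explicit order 1.5 approximations with varying
coefficients: the case of super-linear diffusion coefficients. \emph{J. Complexity}
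50. arXiv:1707.05086.

\bibitem[Tronarp et~al.(2019)]{TKSH19}
Tronarp, F., Kersting, H., S\"arkk\"a, S. and Hennig, P. (2019). Probabilistic
solutions to ordinary differential equations as nonlinear Bayesian filtering: a new
perspective. \emph{Stat. Comput.} 29.

\end{thebibliography}
\end{document}
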